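# Short Proofs of Sparse Recovery Guarantees in MIMO Radar

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dorsch and Rauhut gave two recovery guarantees for MIMO radar with complex Gaussian waveforms and targets on a grid of $N$ points: an estimate for the restricted isometry property (RIP) and a support recovery theorem for the LASSO. We give short proofs of both. The main observation is that, for the normalized measurement matrix $\tilde A$, the process $\log(1+\|\tilde Ax\|_2^2)$ obeys a subgaussian increment bound on the unit sphere. The RIP estimate then follows from a union bound over nets, without any theory of chaos processes. For scenes with random phases and amplitudes above a noise threshold, we obtain support recovery from Wick's formula and a fixed point argument, with two logarithmic factors instead of three. As in the authors' full version, this second result concerns half-wavelength transmitter spacing, and its failure probability contains a term $N^{-2}$. Examples show that the restriction on the spacing and a term polynomial in $1/N$ are both needed.**

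## I. Introduction

A MIMO (multiple-input multiple-output) radar probes a scene with several waveforms at once. After discretization in azimuth, range and Doppler, locating a few targets amounts to finding a sparse solution of an underdetermined linear system. Dorsch and Rauhut [1], [2] proved a uniform and a nonuniform guarantee for this problem when the waveforms are Gaussian. The same random variables occur throughout the measurement matrix, and their proofs handle this dependence with general inequalities for second-order chaos.

We prove both results directly. The RIP estimate (Theorem 1) retains the original dependence on every parameter. Its new ingredient is Lemma 1, which compares two Gaussian quadratic forms through a ratio instead of a difference. The lemma needs only diagonalization and Markov's inequality.

Theorem 2 gives support recovery for sufficiently strong targets with random phases, under a weaker condition on the number of measurements than in [1], [2]. We follow the full version [2] in the antenna spacing, the scaling of the LASSO and the failure probability. The conference wording [1] differs in these three points and is false if read literally, as we show at the end of Section VI.

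**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the semidefinite order, and $[m]=\{1,\dots,m\}$. The matrix $A_S$ consists of the columns of $A$ indexed by $S$. A standard complex Gaussian vector has independent circular entries with $\mathbb E|g_i|^2=1$. The letter $C$ denotes a sufficiently large absolute constant.

## II. MIMO Measurement Model

We use the model of [1], [3], with $N_T$ transmitters, $N_R$ receivers and $N_t$ time samples. Let $N_\beta=N_RN_T$. Targets are indexed by
$$\Theta=(\tau,\beta,f)\in\mathcal G=[N_t]\times[N_\beta]\times[N_t],\qquad N=|\mathcal G|\ge2 .$$
The antenna spacings, measured in wavelengths, are either
$$\text{(a)}\ \ d_T=\tfrac12,\ d_R=\tfrac{N_T}2\qquad\text{or}\qquad\text{(b)}\ \ d_T=\tfrac{N_R}2,\ d_R=\tfrac12 .$$
They determine the steering vectors
$$a_T(\beta)=\big(e^{4\pi i d_T\beta j/N_\beta}\big)_{j=0}^{N_T-1},\qquad a_R(\beta)=\big(e^{4\pi i d_R\beta k/N_\beta}\big)_{k=0}^{N_R-1}.$$
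On $\mathbb C^{N_t}$ let $(T_\tau z)_\ell=z_{\ell-\tau}$ and $(M_fz)_\ell=e^{2\pi if\ell/N_t}z_\ell$, with indices modulo $N_t$. The waveforms $g_0,\dots,g_{N_T-1}\in\mathbb C^{N_t}$ are independent standard complex Gaussian vectors. Column $\Theta$ of the measurement matrix $A$ is
$$a_R(\beta)\otimes\sum_j a_T(\beta)_j\,M_fT_\tau g_j ,$$
and a scene $x\in\mathbb C^N$ produces the data $y=Ax+n$, where $n$ is noise. A tilde on $A$, $y$ or $n$ denotes division by $\sqrt{N_TN_RN_t}$.

Stack the waveforms into one vector $g$, and put $u_\beta=a_R(\beta)/\sqrt{N_R}$ and $v_\beta=\overline{a_T(\beta)}/\sqrt{N_T}$. Column $\Theta$ of $\tilde A$ is then $U_\Theta g$, where
$$U_\Theta=N_t^{-1/2}\,(u_\beta v_\beta^*)\otimes M_fT_\tau,\qquad \|U_\Theta\|=N_t^{-1/2}.$$

The $U_\Theta$ are orthonormal in the Frobenius inner product. Indeed, the matrices $N_t^{-1/2}M_fT_\tau$ are orthonormal. So are the $u_\beta v_\beta^*$, whose entries are $N_\beta^{-1/2}e^{2\pi i\beta\ell/N_\beta}$ with $\ell=2d_Rk+2d_Tj$ running once through $0,\dots,N_\beta-1$ for either spacing. Hence $V_x=\sum_\Theta x_\Theta U_\Theta$ satisfies
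$$\tilde Ax=V_xg,\qquad \|V_x\|_F=\|x\|_2,\qquad \|V_x\|\le \|x\|_1/\sqrt{N_t}.\tag{1}$$

## III. Compressed sensing

For $s\in[N]$ let $K$ be the set of unit vectors in $\mathbb C^N$ with at most $s$ nonzero entries. The restricted isometry constant of $\tilde A$ is
$$\delta_s=\sup_{x\in K}\big|\|\tilde Ax\|_2^2-1\big| .$$
A small $\delta_{2s}$ guarantees stable recovery of all $s$-sparse scenes by $\ell_1$-minimization [4].

The supremum reduces to a finite set in the usual way. By volume comparison, the unit sphere of $\mathbb C^s$ has a Euclidean $\frac14$-net of at most $81^s$ points. For Hermitian $H$, the maximum of $|x^*Hx|$ on this net is at least $\|H\|/2$. Taking one net for each support gives a set $K_*\subset K$ with
$$|K_*|\le(81N)^s,\qquad \delta_s\le2\max_{x\in K_*}\big|\|\tilde Ax\|_2^2-1\big|.\tag{2}$$

For support recovery we use the LASSO
$$\min_z\ \tfrac12\|\tilde Az-\tilde y\|_2^2+\lambda\|z\|_1.\tag{3}$$
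A vector $z$ is a minimizer exactly when $c=\tilde A^*(\tilde y-\tilde Az)$ satisfies
$$c_\Theta=\lambda\operatorname{sgn}(z_\Theta)\ \text{ if }z_\Theta\ne0,\qquad |c_\Theta|\le\lambda\ \text{ if }z_\Theta=0.\tag{4}$$
By strict convexity of the squared norm, all minimizers have the same residual. Thus $z$ is the only minimizer if the inequalities in (4) are strict and the columns on its support are linearly independent.

## IV. Earlier proofs

The RIP proof in [2] combines covering number estimates with the theorem of Krahmer, Mendelson and Rauhut on suprema of chaos processes [5], which was sharpened and simplified by Dirksen [6]. The difficulty there is that increments of $\|V_xg\|_2^2$ have exponential tails. It is overcome by decoupling the quadratic form, chaining conditionally on one copy of $g$, and solving a moment inequality for $\sup_x\|V_xg\|_2$. The recent entropic approach to the RIP in [7] treats randomly sampled rows of a fixed transform, which is a different model.

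Lemma 1 removes the exponential tail, so these three steps are not needed. What we retain is classical: Dudley's union bound over successive nets [8], and Maurey's sampling construction of the nets, as used in [5], [9]. The strategy of seeking subgaussian increments comes from Schechtman [10] and from Liaw, Mehrabian, Plan and Vershynin [11], who treat matrices with independent rows. We are not aware of an earlier statement of Lemma 1.

Strohmer and Friedlander [3] studied support recovery for random supports. For fixed supports, [2] verifies conditions of Candès and Plan [12], using symmetrization, decoupling and a noncommutative Khintchine inequality for chaos. We instead adapt the cycle count of Pfander and Rauhut [13, Lemma 3.4], which they developed for a single unimodular window. For Gaussian waveforms, Wick's formula makes this count very short. We also prove the LASSO step itself, because over $\mathbb C$ the minimizer need not have the same phases as the scene.

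## V. RIP Estimate

**Theorem 1.** *Assume spacing (a) or (b), and let $s\in[N]$ and $\delta,\varepsilon\in(0,1)$. If*
$$N_t\ge C\delta^{-2}s\max\{\log^2(N)\log^2(2s),\ \log(1/\varepsilon)\},\tag{5}$$
*then $\tilde A$ satisfies $\delta_s\le\delta$ with probability at least $1-\varepsilon$.*

For $s\ge2$ this is [1, Theorem 1]. We write $\log(2s)$ in place of $\log s$ so that the first term does not vanish at $s=1$, where $N_T$ independent column norms still have to be controlled.

We will use the inequality
$$-\log(1-a)\le b+b^2\qquad\text{whenever }a\le\min\{b,\tfrac12\}.\tag{6}$$
For $b\le\frac12$ it holds because $b+b^2+\log(1-b)$ has derivative $b(1-2b)/(1-b)$, and so is minimal at $b=0$. For $b>\frac12$ it follows from $\log2<\frac34$.

**Lemma 1.** *Let $g$ be a standard complex Gaussian vector and $r>0$. If $\|V\|_F=\|W\|_F=1$ and $\|V-W\|\le r$, then for $0<t\le1$,*
$$\mathbb P\left(\log\frac{1+\|Vg\|_2^2}{1+\|Wg\|_2^2}>t\right)\le\exp\left(-\frac{t^2}{16r^2}\right).$$

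*Proof.* Since $e^t\ge1+t$, the event implies $g^*Bg>t$, where
$$B=V^*V-(1+t)W^*W .$$
We bound $B$ from above in two ways. First, $B\preceq(2r^2/t)I$, because
$$\|Vz\|_2^2\le(\|Wz\|_2+r\|z\|_2)^2\le(1+t)\|Wz\|_2^2+(1+1/t)r^2\|z\|_2^2 .$$
Second,
$$B\preceq B_0:=V^*V-W^*W=V^*(V-W)+(V-W)^*W,$$
where $\operatorname{tr}B_0=0$ and $\|B_0\|_F\le2r$.

Let $a_i$ and $b_i$ be the decreasingly ordered eigenvalues of $B$ and $B_0$, and put $\theta=t/(8r^2)$. By the min-max principle, $\theta a_i\le\min\{\theta b_i,\frac14\}$. Diagonalizing $B$ and applying (6) gives
$$\mathbb Ee^{\theta g^*Bg}=\prod_i(1-\theta a_i)^{-1}\le\exp\big(\theta\operatorname{tr}B_0+\theta^2\|B_0\|_F^2\big)\le e^{4\theta^2r^2}.$$
Markov's inequality bounds the probability by $e^{4\theta^2r^2-\theta t}=e^{-t^2/(16r^2)}$. ∎

Put $\rho=\sqrt{s/N_t}$ and $L=\log(81N)$, and equip $K$ with the metric $d(x,x')=\|V_x-V_{x'}\|$. By (1), $\|V_x\|\le\rho$ on $K$.

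**Lemma 2** (Maurey's method). *For every integer $k\ge1$, the space $(K,d)$ has a $14\rho/\sqrt k$-net of at most $e^{kL^2}$ points.*

*Proof.* Let $p=\lceil\log N\rceil$ and $x\in K$. Since $\|\operatorname{Re}x\|_1+\|\operatorname{Im}x\|_1\le\sqrt{2s}$, the matrix $V_x$ is a convex combination of the $4N$ matrices $\pm\sqrt{2s}\,U_\Theta$, $\pm i\sqrt{2s}\,U_\Theta$. Draw $Y_1,\dots,Y_{kp}$ independently from these matrices with mean $V_x$, and set
$$R=\frac1{kp}\sum_j(Y_j-V_x).$$
Note that $\|Y_j-V_x\|\le(1+\sqrt2)\rho\le2.5\rho$.

Expand $\operatorname{tr}(RR^*)^p$ as a sum over words of length $2p$ in the alphabet $[kp]$. A word in which some letter occurs exactly once contributes zero in expectation. The other words use at most $p$ letters, so their number is at most $\binom{kp}{p}p^{2p}\le(ek)^pp^{2p}$. Since $R$ has $N_RN_t\le e^p$ rows,
$$\mathbb E\|R\|^{2p}\le\mathbb E\operatorname{tr}(RR^*)^p\le e^p(ek)^pp^{2p}\Big(\frac{2.5\rho}{kp}\Big)^{2p}\le\Big(\frac{7\rho}{\sqrt k}\Big)^{2p}.$$
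Thus $V_x$ is within $7\rho/\sqrt k$ of one of the at most $(4N)^{kp}\le e^{kL^2}$ possible sample means. For each sample mean, keep one $x'\in K$ with $V_{x'}$ within that distance, if there is one. These points form the net. ∎

*Proof of Theorem 1.* Let $J=\lceil\log_2(2s)\rceil$. Take $K_0=\{x_0\}$ with $x_0$ a coordinate vector, and $K_J=K_*$. For $0<j<J$, let $K_j$ be the net of Lemma 2 with $k=2^j$. Then $|K_j|\le\exp(2^jL^2)$ for all $j$. Set
$$r_j=20\rho\,2^{-j/2},\qquad t_j=4r_j\sqrt{2^{j+1}L^2+\log(1/\varepsilon)} .$$
For $j\ge1$, assign to each $x\in K_j$ a parent $x'\in K_{j-1}$ with $d(x,x')\le r_j$. This is possible by Lemma 2, and for $j=1$ because $K$ has diameter at most $2\rho$. By (5),
$$\sum_{j=0}^Jt_j\le80\rho\Big(\sqrt2\,(J+1)L+4\sqrt{\log(1/\varepsilon)}\Big)\le\frac\delta8 .$$

Consider the process
$$Z_x=\log\frac{1+\|\tilde Ax\|_2^2}{2}.$$
By (1) and Lemma 1, a point $x\in K_j$ and its parent satisfy $|Z_x-Z_{x'}|\le t_j$ except with probability $2e^{-t_j^2/(16r_j^2)}$.

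At the root, $\|\tilde Ax_0\|_2^2$ is the mean of $N_t$ independent standard exponential variables. By (6) and Chernoff's bound, it lies within $t_0$ of $1$ except with probability $2e^{-N_tt_0^2/4}\le2e^{-t_0^2/(16r_0^2)}$. When it does, $|Z_{x_0}|\le t_0$.

The probability that any of these bounds fails is at most
$$\sum_{j=0}^J2|K_j|\,\varepsilon\, e^{-2^{j+1}L^2}\le2\varepsilon\sum_{j\ge0}e^{-2^jL^2}\le\varepsilon .$$
If none fails, following parents to the root gives $|Z_x|\le\delta/8$ for all $x\in K_*$. Hence $\big|\|\tilde Ax\|_2^2-1\big|=2|e^{Z_x}-1|\le\delta/2$ on $K_*$, and (2) yields $\delta_s\le\delta$. ∎

## VI. Nonuniform recovery

We now assume spacing (a). Group the grid points into $N_R$ *angle classes* according to the residue of $\beta$ modulo $N_R$. Vectors $u_\beta$ from different classes are orthogonal. Within one class the $u_\beta$ coincide, and the $v_\beta$ belonging to distinct $\beta$ are orthogonal.

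**Definition 1** ([1]). *A set $S\subset\mathcal G$ is $\eta$-balanced if no angle class contains more than $\eta|S|/N_R$ of its points.*

**Theorem 2.** *Assume spacing (a), and let $\varepsilon\in(0,1)$. Let $x\neq0$ be $s$-sparse, with fixed $\eta$-balanced support $S$, fixed magnitudes, and independent phases uniform on the unit circle. Let $n$ have independent centered Gaussian entries, real or complex, of variance $\sigma^2>0$. Suppose that waveforms, phases and noise are independent, and set*
$$\lambda=\frac{2\sigma\sqrt{2\log N}}{\sqrt{N_TN_RN_t}} .$$
*If $\min_{\Theta\in S}|x_\Theta|>4\lambda$ and*
$$N_RN_t\ge C\eta s\log^2(N/\varepsilon),\tag{7}$$
*then, with probability at least $1-\max\{\varepsilon,N^{-2}\}$, the LASSO (3) has a unique minimizer, and its support is $S$.*

The amplitude threshold is that of [1], [2]. Condition (7) is weaker than their conditions, which contain $\log^3(\eta N/\varepsilon)$ and $\log^3(N/\varepsilon)$, respectively. Problem (3) is equivalent to the LASSO for $(A,y)$ with parameter $2\sigma\sqrt{2N_TN_RN_t\log N}$. This is the formulation of [2, Theorem 7(a)], where the failure probability is $7\max\{\varepsilon,N^{-2}\}$.

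The waveforms enter the proof through a single estimate.

**Lemma 3.** *Assume spacing (a). If a nonempty set $S\subset\mathcal G$ has at most $k$ points in each angle class, then for $0<\delta\le1$,*
$$\mathbb P\big(\|\tilde A_S^*\tilde A_S-I\|>\delta\big)\le2|S|\exp\Big(-\frac{\delta^2N_t}{4k}\Big).$$

*Proof.* The matrix $H=\tilde A_S^*\tilde A_S-I$ is block diagonal with respect to the classes. By a union bound we may assume that $S$ lies in one class, so $|S|\le k$. For $\Theta_1,\dots,\Theta_p\in S$ and $\Theta_{p+1}=\Theta_1$, put
$$B_i=U_{\Theta_i}^*U_{\Theta_{i+1}}=N_t^{-1}(v_{\beta_i}v_{\beta_{i+1}}^*)\otimes(M_{f_i}T_{\tau_i})^*M_{f_{i+1}}T_{\tau_{i+1}} .$$
Then $H_{\Theta_i\Theta_{i+1}}=g^*B_ig-\operatorname{tr}B_i$.

Wick's formula [14] says that, for coordinates of $g$, the expectation $\mathbb E\prod_{i=1}^p\overline{g(a_i)}\,g(b_i)$ counts the permutations $\pi$ of $[p]$ with $b_i=a_{\pi(i)}$ for all $i$. Summing over coordinates gives one trace for each cycle of $\pi$. By inclusion-exclusion, centering the factors removes the permutations with fixed points. Therefore
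$$\mathbb E\operatorname{tr}H^p=\sum_{\pi\in D_p}\ \sum_{\Theta_1,\dots,\Theta_p\in S}\ \prod_{(i_1\dots i_\ell)\text{ cycle of }\pi}\operatorname{tr}(B_{i_1}\cdots B_{i_\ell}),$$
where $D_p$ is the set of permutations without fixed points.

Time-frequency shifts compose additively up to a phase. So the trace of a cycle $\gamma$ has modulus $N_t^{1-|\gamma|}$ if
$$\beta_{i+1}=\beta_{\pi(i)}\ \text{ for all }i\in\gamma,\qquad\sum_{i\in\gamma}(\tau_{i+1}-\tau_i,\ f_{i+1}-f_i)\equiv0\pmod{N_t},$$
and vanishes otherwise. If $i=\max\gamma<p$, these equations determine $\Theta_{i+1}$ from $\Theta_1,\dots,\Theta_i$. A permutation with $c=c(\pi)$ cycles thus has at most $|S|^{p-c+1}$ nonzero terms, each of modulus $N_t^{c-p}$. With $\kappa=N_t/k$ we obtain
$$|\mathbb E\operatorname{tr}H^p|\le|S|\sum_{\pi\in D_p}\kappa^{c(\pi)-p}.$$
For $t=\delta/2$, the exponential formula for permutations [15, Section 5.1] now gives
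$$\mathbb E\operatorname{tr}\cosh(\kappa tH)\le|S|\sum_{p\ge0}\frac{t^p}{p!}\sum_{\pi\in D_p}\kappa^{c(\pi)}=|S|\exp\Big(\kappa\sum_{\ell\ge2}\frac{t^\ell}\ell\Big)\le|S|e^{\kappa t^2}.$$
If $\|H\|>\delta$, then $\operatorname{tr}\cosh(\kappa tH)>\frac12e^{\kappa t\delta}$. Markov's inequality completes the proof. ∎

Next we construct a solution of (4), following the usual dual certificate approach [12]. We use the fixed point equation of iterative soft thresholding [16], with a Lipschitz substitute for the sign function. We also need Gaussian concentration [17, Theorem 5.6]: an $\ell$-Lipschitz real function of a standard real Gaussian vector deviates from its mean by $t$ or more with probability at most $2e^{-t^2/(2\ell^2)}$.

**Lemma 4.** *Let $x,n,\lambda$ be as in Theorem 2, with $\min_{\Theta\in S}|x_\Theta|>4\lambda$, and let $0<\delta\le1/100$. Let $\Phi$ be a fixed matrix of the size of $\tilde A$ such that*
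$$\|\Phi_{S\cup\{\Theta\}}^*\Phi_{S\cup\{\Theta\}}-I\|\le\delta\qquad\text{for all }\Theta\in\mathcal G.\tag{8}$$
*Then the LASSO with matrix $\Phi$ and data $\Phi x+\tilde n$ has a unique minimizer, with support $S$, except with probability at most $N^{-5/2}+4Ne^{-1/(360\delta)^2}$.*

*Proof.* Rescale so that $\lambda=1$. Then $|x_\Theta|>4$ on $S$, and the entries of $\tilde n$ have variance $1/(8\log N)$. Let $\omega=\operatorname{sgn}(x_S)$, and let $P$ be the nearest point projection of $\mathbb C$ onto the closed unit disc. For $h$ supported on $S$, define $q(h)\in\mathbb C^N$ and a vector $\Psi(h)$ supported on $S$ by
$$q(h)=\Phi^*\tilde n-(\Phi^*\Phi-I)h,\qquad\Psi(h)_\Theta=q(h)_\Theta-P\Big(2\omega_\Theta+\frac{2q(h)_\Theta}{|x_\Theta|}\Big).$$
Write $\Delta$ for differences between two choices of $(h,\tilde n,\omega)$. Since $P$ is $1$-Lipschitz, (8) gives
$$\|\Delta\Psi\|_2\le\tfrac32\|\Delta q_S\|_2+2\|\Delta\omega\|_2\le\tfrac13\|\Delta h\|_2+2\|\Delta\tilde n\|_2+2\|\Delta\omega\|_2 .$$
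Hence $\Psi$ has a unique fixed point $h=h(\tilde n,\omega)$, and
$$\|\Delta h\|_2\le3\|\Delta\tilde n\|_2+3\|\Delta\omega\|_2.\tag{9}$$

Put $q=q(h)$ and $z=x+h$. We claim that recovery succeeds whenever $\|q\|_\infty<1$. The vector $c$ in (4) equals $q-h$, so $|c_\Theta|<1$ outside $S$. On $S$ we have $|x_\Theta+q_\Theta|>|x_\Theta|/2>1$, so the fixed point equation gives
$$c_\Theta=\operatorname{sgn}(x_\Theta+q_\Theta),\qquad z_\Theta=(|x_\Theta+q_\Theta|-1)\,c_\Theta\neq0 .$$
Thus (4) holds with strict inequalities. As $\Phi_S$ is injective, the claim follows.

It remains to bound $q_\Theta=\phi_\Theta^*\tilde n-w_\Theta^*h$. Here $\phi_\Theta$ is column $\Theta$ of $\Phi$, and $w_\Theta$ is the restriction to $S$ of column $\Theta$ of $\Phi^*\Phi-I$. The first term is a centered planar Gaussian of total variance $\nu\le1.01/(8\log N)$. Consequently
$$\mathbb P(|\phi_\Theta^*\tilde n|\ge0.95)\le e^{-0.95^2/(2\nu)}\le N^{-7/2}.$$

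For the second term, uniqueness of the fixed point gives $h(-\tilde n,-\omega)=-h(\tilde n,\omega)$, so $\mathbb Eh=0$. Realize each phase as $e^{2\pi iF(\xi)}$, with $\xi$ standard normal and $F$ its distribution function. This map is $\sqrt{2\pi}$-Lipschitz. The noise is a $1$-Lipschitz image of further independent standard normal variables. By (9), $h$ is therefore a $9$-Lipschitz function of a standard real Gaussian vector. Since $\|w_\Theta\|_2\le\delta$ by (8), concentration of the real and imaginary parts gives
$$\mathbb P(|w_\Theta^*h|\ge0.05)\le4e^{-1/(360\delta)^2}.$$
A union bound over $\Theta\in\mathcal G$ finishes the proof. ∎

*Proof of Theorem 2.* Choose $\delta$ with $(360\delta)^{-2}=\log(16N/\varepsilon)$. Since $S$ is nonempty, $\eta s/N_R\ge1$. Each set $S\cup\{\Theta\}$ therefore has at most $2\eta s/N_R$ points per class. By Lemma 3 and (7), $\tilde A$ violates (8) with probability at most
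$$2N^2\exp\Big(-\frac{\delta^2N_RN_t}{8\eta s}\Big)\le\frac\varepsilon4 .$$
Condition on $\tilde A$ and apply Lemma 4. The total failure probability is at most $\varepsilon/2+N^{-5/2}$. Since (7) forces $N\ge N_t^2\ge4$, this is at most $\max\{\varepsilon,N^{-2}\}$. ∎

**The wording in [1].** Theorem 2 of [1] claims failure probability $\varepsilon$, uses our $\lambda$ with the unnormalized pair $(A,y)$, and does not exclude spacing (b). The following examples show that each point needs the correction made in [2]. They play no role in the proofs above. In all of them the noise is circular complex and $N_t\to\infty$.

*1) Probability.* Take spacing (a), $N_T=1$, $N_R=2$ and $s=1$. Let $a$ be a column of $\tilde A$ from the class that does not meet $S$. By (4), recovery requires $|a^*\tilde n|\le\lambda$. This fails with probability $\mathbb EN^{-8/\|a\|_2^2}\ge\frac12N^{-16}$, whereas the hypothesis of [1] permits $\varepsilon=\exp(-N_t^{1/4})$.

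*2) Scaling.* In the same example, using $\lambda$ with $(A,y)$ would require $|a^*\tilde n|\le\lambda/(2N_t)$. The probability of this tends to zero.

*3) Spacing.* Take spacing (b), $s=N_R=N_t^3$, $N_T=N_t^7$ and $\varepsilon=1/N$. Let $S=\{(N_t,\beta,N_t):\beta\in[N_R]\}$, with all magnitudes equal to $5\lambda$. Then $\eta=1$, and the hypotheses of [1] hold for large $N_t$. The columns on $S$ are $N_t^{-1/2}u_\beta\otimes\xi_\beta$ with independent standard complex Gaussian vectors $\xi_\beta$, and $\|u_\beta-u_1\|_2\le2\pi N_t^{-4}$.

With probability tending to one, all $\|\xi_\beta\|_2\le2\sqrt{N_t}$, and the LASSO residual $r$ satisfies $\|r\|_2\le\|\tilde y\|_2=O(\lambda N_t^3)$. If $S$ is recovered, (4) then shows that $w=(u_1^*\otimes I)r/(\lambda\sqrt{N_t})$ satisfies $|\xi_\beta^*w|=1+O(1/N_t)$ for every $\beta\in[N_R]$.

For each fixed $w$, however, the event $\frac12<|\xi_\beta^*w|^2\le2$ has probability below $\frac12$. These events are differences of half-spaces in the $N_t^2$ real coordinates of $\xi_\beta\xi_\beta^*$. By the Vapnik–Chervonenkis theorem [18, Section 8.3], their empirical frequencies differ from their probabilities, uniformly in $w$, by $O(\sqrt{N_t^2/N_R})=o(1)$ in expectation. So the probability of recovery tends to zero.

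## VII. Conclusion

Both guarantees of Dorsch and Rauhut, the second in the formulation of their full version, follow from short Gaussian computations. For the RIP, passing from $\|\tilde Ax\|_2^2$ to $\log(1+\|\tilde Ax\|_2^2)$ makes an ordinary union bound over nets sufficient. For support recovery, one trace moment estimate supplies everything needed about the matrix and saves a logarithmic factor.

Lemmas 1 and 3 use the Gaussian law of the waveforms. Our proofs therefore do not cover the extensions to Rademacher and Steinhaus waveforms mentioned in [2].
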